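# A Fourth-Root Law for Quantization of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—When all weights of a wide layer are rounded to the nearest point of one $K$-point codebook, the errors of different neurons partly cancel. We determine how far this cancellation can be pushed for an infinitely wide layer with independent weights. The governing point density is the fourth root of the weight density, rather than the classical cube root. For Gaussian weights it lowers the output mean squared error from order $K^{-4}$ to $K^{-8}$, up to logarithms, for all smooth activations at once. For rectified linear units with $d$ weights each, it attains the optimal exponent $\min(d+3,8)$. For polynomial activations of degree $n$, rounding can be exactly lossless. The least number of points needed is $\Theta(n^{2+\alpha/2})$ for beta$(\alpha+1,\alpha+1)$ weights and $e^{n/2+o(n)}$ for Gaussian weights.**

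***Index Terms*—neural network; quantization theory; quadrature**

## I. Introduction

The simplest way to store a neural network in little memory is to fix one codebook and round every weight to its nearest point. Chatterjee and Varshney [1] studied this scheme at high rate, for networks so large that the weights form a smooth density. In that regime the output error is an integral of signed rounding errors, and they noted a special case in which its leading term vanishes. This suggests a question. Can the codebook be chosen so that the errors cancel for every input and every activation function, and how complete can the cancellation be?

Existing designs mostly minimize a sum of squared errors, which leaves no room for cancellation. They lead to cube-root point densities, in classical quantization [2], in functional quantization [3], and in recent formats for weights and matrix products [4], [5].

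The quantity that matters in a wide layer is instead the *weak error* $\mathbb E f(Q(W))-\mathbb E f(W)$. It is of second order in the step size for uniform grids [6], and second-order bounds are known for nonuniform grids [7]. Lemaire, Montes, and Pagès [8] proved a $K^{-2}$ expansion for Lloyd–Max quantizers and reached orders up to $K^{-3}$ by extrapolating between two quantizers. Moments can be preserved exactly by giving up nearest-point rounding, either with the thresholds of Gauss quadrature [9] or with randomization [10].

Here we keep deterministic nearest-point rounding. For a Gaussian density $p$, we show that point density proportional to $p^{1/4}$ gives weak error $K^{-4}$, and that no codebook does better in the worst case over any Sobolev ball, both up to logarithms. We then find the optimal exponent for rectified linear units (ReLU), and the number of points needed for zero error with polynomial activations. The obstruction specific to nearest-point rounding is one exact inequality, valid for cells of any size.

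The lossless problem parallels equal-weight quadrature, where Bernstein and Kuijlaars found the order $n^{2+2\alpha}$; see [11]. We borrow the use of Brouwer's theorem from that literature [12], [13]. Our quadrature weights, however, are the probabilities of the Voronoi cells, and so they move with the points.

## II. Weight Quantization for a Class of Activation Functions

Consider the network $M^{-1}\sum_{i\le M}\sigma(x_0+\mathbf w_i\cdot\mathbf x)$ with $\mathbf w_i\in\mathbb R^d$. As in Example 1 of [1], the output weights are equal and only the first layer is quantized. The input $x_0$ has a fixed unit weight. Throughout, a *quantizer* $Q$ maps each real number to the nearest of at most $K$ points, and acts on vectors coordinatewise.

*Assumption 1:* We take $M\to\infty$, with weights drawn independently from a density $p$.

*Assumption 2:* The density $p$ is either standard Gaussian or proportional to $(1-w^2)^\alpha$ on $(-1,1)$ with $\alpha\ge0$. The latter is a rescaled beta$(\alpha+1,\alpha+1)$ density.

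Write $(-T,T)$ for the support and $F$ for the distribution function. Let $\mu$ and $\mu_Q$ be the laws of a weight $W$ and of $Q(W)$. The output is $\Phi(x)=\mathbb E\,\sigma(x_0+\mathbf W\cdot\mathbf x)$, and $\Phi_Q$ is defined likewise with $Q(\mathbf W)$. The mean squared error (MSE) over a random input $X$ is
$$D=\mathbb E_X(\Phi_Q(X)-\Phi(X))^2 .$$
Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ depend only on fixed parameters such as $p$ and $d$. The symbol $\lessapprox$ also hides powers of $\log K$. We take $K$ large.

For an interval $I$, let
$$e_I(f)=\int_I\big(f(Q(w))-f(w)\big)p(w)\,dw,\qquad e=e_{\mathbb R}.$$
Unlike [1], we do not linearize $f$, because after cancellation the quadratic Taylor term is as large as the linear one. Instead we substitute
$$g=\sqrt p\,f'.$$

Call the interval between two consecutive points a *gap*. For a gap $I\subset(-T,T)$ with midpoint $m$ and length $h$, Fubini's theorem gives $e_I(f)=\int_If'(w)(F(w)-F(m))\,dw$. Hence
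$$e_I(f)=\sqrt{p(m)}\int_0^{h/2}\big[A_+(t)g(m+t)-A_-(t)g(m-t)\big]dt,\tag{1}$$
where
$$A_\pm(t)=\frac{|F(m\pm t)-F(m)|}{\sqrt{p(m)\,p(m\pm t)}}.$$

Both $p^{-1/2}$ and $Fp^{-1/2}$ solve $y''=Vy$ with $V=\sqrt p\,(p^{-1/2})''$. (This is the classical equation attached to the Schwarzian derivative of $F$.) Since $A_\pm(0)=0$ and $A_\pm'(0)=1$,
$$A_\pm(t)=t+\int_0^t(t-u)V(m\pm u)A_\pm(u)\,du.\tag{2}$$
In the Gaussian and beta cases, respectively,
$$V=\frac12+\frac{w^2}4,\qquad V=\frac{\alpha(1+(1+\alpha)w^2)}{(1-w^2)^2}.$$
So $V$ is even, nonnegative, and nondecreasing in $|w|$. This fixes the sign of the rounding error for a whole family of functions.

*Lemma 1:* Suppose $Q$ has a point in each of the intervals $\pm[\frac14,\frac12]$, and let $a_-\le-\frac12$ and $a_+\ge\frac12$ be points of $Q$ in $(-T,T)$. If $g(0)=0$, $g'\ge0$ on $[a_-,a_+]$, and $g'\gtrsim1$ on $[-\frac12,\frac12]$, then
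$$e_{[a_-,a_+]}(f)\gtrsim K^{-2}.$$

*Proof:* Take a gap in $[a_-,a_+]$, and by symmetry let $m\ge0$. Then $V(m+u)\ge V(m-u)\ge0$, so iterating (2) gives $A_+\ge A_-\ge t$. As $g(m+t)\ge0$, the integrand in (1) is at least $t\,(g(m+t)-g(m-t))$. Thus
$$e_I(f)\ge\tfrac1{12}\sqrt{p(m)}\,h^3\min_Ig'\ge0.$$
The gaps inside $[-\frac12,\frac12]$ have total length at least $\frac12$. By Hölder's inequality they satisfy $\sum h^3\ge1/(8K^2)$. ∎

For small gaps, (1) is close to $\frac1{12}h^2\sqrt{p(m)}$ times the increment of $g$. If $h^2\sqrt p$ is constant, these increments telescope. We therefore define the *fourth-root quantizer* to have points $0,\pm b_1,\dots,\pm b_N$, where $b_0=0$ and
$$\int_{b_{k-1}}^{b_k}p^{1/4}=\delta,\qquad\int_{b_N}^Tp^{1/4}=\kappa\delta .$$
Thus $\delta\asymp1/N$. Put $L=b_N$. We take $\kappa=\sqrt{5/48}$, a value that matters only for $\alpha=0$ in Sec. IV. For Gaussian weights, the points are equally spaced quantiles of $\mathcal N(0,4)$.

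Let $\ell(w)=1+|w|$ in the Gaussian case, $\ell(w)=1/(1-|w|)$ for $\alpha>0$, and $\ell=0$ for $\alpha=0$.

*Lemma 2:* Let $I=[a,b]$ be a gap of the fourth-root quantizer and $\Delta=g(b)-g(a)$. Then $h\asymp\delta p^{-1/4}$ on $I$, and
$$\frac{12}{\delta^2}e_I(f)=\Delta+O\Big(h^2\!\int_I|g'''|+\ell^2|g'|+\ell^3|g|\Big).\tag{3}$$
If one more point is inserted at $a+\theta h$, with $\theta\in[0,\frac12]$, then
$$\frac{12}{\delta^2}e_I(f)=\big(\theta^3+(1-\theta)^3\big)\Delta+O\Big(h\!\int_I|g''|+\ell|g'|+\ell^2|g|\Big).\tag{4}$$

*Proof:* By symmetry let $a\ge0$. Unless $\alpha=0$, the function $\Lambda(w)=\int_w^Tp^{1/4}$ satisfies $\Lambda\asymp p^{1/4}/\ell$. It changes by a factor of at most $1+1/\kappa$ on $I$, so $\int_I\ell\lesssim1$. Hence $p$ and $\ell$ change by bounded factors on $I$, $h\ell\lesssim1$, and $h\asymp\delta p^{-1/4}$. These conclusions are trivial for $\alpha=0$.

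Since $V\lesssim\ell^2$ and $|V'|\lesssim\ell^3$, (2) and Gronwall's inequality give $A_\pm=t+O(t^3\ell^2)$ and $A_+-A_-=O(t^4\ell^3)$. Thus, if $J$ is $I$ or either of its two pieces, with midpoint $m_J$,
$$\frac{e_J(f)}{\sqrt{p(m_J)}}=\int_J(w-m_J)g\,dw+O\Big(h^4\!\int_I\ell^2|g'|+\ell^3|g|\Big).$$

The difference $\int_I(w-m)g-h^2\Delta/12$ vanishes for quadratic $g$, so it is $O(h^4\int_I|g'''|)$. The midpoint rule gives $h^2\sqrt{p(m)}=\delta^2(1+O(h^2\ell^2))$. This proves (3).

For (4), note that $\int_J(w-m_J)g=|J|^3g'(\xi)/12$ for some $\xi\in J$. Also $g'(\xi)=\Delta/h+O(\int_I|g''|)$ and $h^2\sqrt{p(m_J)}=\delta^2(1+O(h\ell))$. Add the two pieces. ∎

*Proposition 1:* For Gaussian weights, the fourth-root quantizer with $N=\lfloor(K-1)/2\rfloor$ has $L\asymp\sqrt{\log K}$ and
$$|e(f)|\lesssim\frac{L^3}{K^4}\int\min(1,e^{L-|w|})\sum_{j=1}^4|f^{(j)}(w)|\,dw.\tag{5}$$
In particular, $D\lesssim K^{-8}\log^4K$ whenever the first four derivatives of $\sigma$ are bounded and the inputs have finite eighth moments.

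*Proof:* From $\Lambda(L)=\kappa\delta$ we get $p(L)\asymp\delta^4L^4$, and hence the size of $L$. Sum (3) over all gaps. As $h^2\sqrt p\asymp\delta^2$, the remainders total $O(\delta^4L^3\int_{-L}^L\sum_j|f^{(j)}|)$.

The main terms telescope to
$$\tfrac{\delta^2}{12}(g(L)-g(-L))=O\big(\delta^4L^2(|f'(L)|+|f'(-L)|)\big),$$
and $|f'(L)|\le\int_{L-1}^L(|f'|+|f''|)$. The right tail contributes $-\int_L^\infty f'(1-F)$, where $1-F(w)\lesssim\delta^4L^3e^{L-w}$. The left side is symmetric. This proves (5).

For the MSE, quantize the $d$ independent weights one at a time, and apply (5) to $f(w)=\sigma(t+x_jw)$ conditionally on the other weights. ∎

No other point density has this effect for Gaussian weights. Place the points at equally spaced quantiles of a positive continuous density $\lambda$. For $f\in C_c^\infty$, (1) gives
$$K^2e(f)\to\tfrac1{12}\int\lambda^{-2}\sqrt p\;g'.$$
Here $g$ ranges over all functions in $C_c^\infty$ with $\int gp^{-1/2}=0$. So the limit always vanishes if and only if $\lambda^{-2}\sqrt p=c_1+c_2\int_0^wp^{-1/2}$. Positivity forces $c_2=0$, that is, $\lambda\propto p^{1/4}$.

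One might expect finer adjustments of the points to give higher orders for smoother functions. The next result rules this out. Let $H^r$ denote the $L^2$ Sobolev space of order $r$.

*Proposition 2:* Let the weights be Gaussian and fix an integer $r\ge1$. For every quantizer there is a nonzero $f\in C_c^\infty$ with
$$|e(f)|\gtrapprox K^{-4}\|f\|_{H^r}.$$

*Proof:* Put $z=\sqrt{8\log K}$, so that $p(z)\asymp K^{-4}$. Suppose one of the four intervals $\pm[\frac14,\frac12]$, $\pm[z-1/z,z]$ contains no point of $Q$. A nonnegative bump of height one supported there has $|e(f)|\gtrsim K^{-4}/z$ and $\|f\|_{H^r}\lesssim z^r$.

Otherwise, choose points $a_\pm$ in the two outer intervals. Let $f=e^{w^2/4}\chi$, where $0\le\chi\le1$ is a smooth cutoff equal to one on $[-z,z]$ and zero for $|w|\ge z+1/z$. Then $\|f\|_{H^r}\lessapprox K^2$, and $g$ is a fixed positive multiple of $w$ on $[-z,z]$. By Lemma 1 and $f\ge0$,
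$$e(f)\ge cK^{-2}-\int_{|w|>z-1/z}e^{w^2/4}p\ \ge\ (c-C/z)K^{-2}.\qquad∎$$

## III. Weight Quantization for a Specific Activation Function

The function in Proposition 2 depends on the quantizer. We now show that one fixed network meets the same barrier.

*Proposition 3:* Let $\sigma(t)=t_+$, and let the weights and the $d+1$ inputs be independent standard Gaussians. Every quantizer has
$$D\gtrapprox K^{-\min(d+3,\,8)},$$
and the fourth-root quantizer has $D\lessapprox K^{-\min(d+3,\,8)}$.

The proof uses the known link between ReLU networks and Sobolev smoothness $s=(d+3)/2$, cf. [14], which we derive in the form needed.

*Proof:* Let $\nu=\mu_Q^{\otimes d}-\mu^{\otimes d}$. For a unit vector $\omega$, put $E_\omega(t)=\int(\omega\cdot\mathbf w-t)_+\,d\nu$. Substituting $\mathbf x=r\omega$ and $x_0=-rt$, and integrating over $r$, gives
$$D=c_d\iint E_\omega(t)^2(1+t^2)^{-s}\,dt\,d\omega.\tag{6}$$
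The second derivative of $E_\omega$ is the projection of $\nu$ on $\omega$, whose Fourier transform is $r\mapsto\hat\nu(r\omega)$.

*Upper bound.* The codebook is symmetric, so $E_\omega$ decays at both ends. By (6) and Plancherel's theorem,
$$D\lesssim\int|\hat\nu(\xi)|^2|\xi|^{-d-3}d\xi.$$
For $|\xi|\le1$, applying (5) to $\cos(\xi_jw)$ gives $|\hat\nu(\xi)|\lessapprox K^{-4}|\xi|^2$. This region contributes $\lessapprox K^{-8}$.

By (5) and Cauchy–Schwarz, $\|\mu_Q-\mu\|_{H^{-4}}\lessapprox K^{-4}$. So for $R\ge1$,
$$\int_{-R}^R|\hat\mu_Q-\hat\mu|^2\lessapprox(R/K)^8.$$
For points $a_k$ at mutual distance at least $\eta$, it is known [15] that
$$\int_{-R}^R\Big|\sum c_ke^{i\xi a_k}\Big|^2d\xi\le(2R+2\pi/\eta)\sum|c_k|^2.$$
Our points are $\gtrsim1/K$ apart and have masses $\lesssim1/K$. Hence $\int_{-R}^R|\hat\mu_Q|^2\lesssim1+R/K$, and the same bound holds for $\hat\mu$.

Telescoping the product over the coordinates now shows that $\int_{[-R,R]^d}|\hat\nu|^2$ is $\lessapprox(R/K)^8$ for $R\le K$, and $\lesssim(R/K)^d$ for $R>K$. Summing over dyadic $R$,
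$$D\lessapprox K^{-8}\sum_{1\le R\le K}R^{5-d}+K^{-d}\sum_{R>K}R^{-3}\lessapprox K^{-\min(d+3,8)}.$$

*Lower bound.* We first show that every quantizer satisfies
$$\|\nu\|_{H^{-s}}^2\lesssim(\log K)^{d+3}D+e^{-(\log K)^2/2}.\tag{7}$$
For $\tau\in[0,1]$, let $B_{\omega,\tau}(t)=E_\omega(t)-E_\omega(t+\tau)$. Its Fourier transform has modulus $|1-e^{i\tau r}|\,|\hat\nu(r\omega)|/r^2$. Since $r^{-4}\int_0^1|1-e^{i\tau r}|^2d\tau\gtrsim(1+r^2)^{-2}$, polar coordinates give
$$\|\nu\|_{H^{-s}}^2\lesssim\iint\|B_{\omega,\tau}\|_2^2\,d\tau\,d\omega.$$
With $R=\log K$,
$$\|B_{\omega,\tau}\|_2^2\lesssim\int_{|t|\le R+2}E_\omega^2+\int_{|t|\ge R}(E_\omega')^2.$$
Here $-E_\omega'(t)=\mathbb P(Z>t)-\mathbb P(W>t)$, with $Z=\omega\cdot Q(\mathbf W)$. For every $u\le R-1$,
$$\int_R^\infty\mathbb P(Z>t)^2dt\le\mathbb P(Z>R)\,\mathbb E(Z-R)_+\le\big(\mathbb E(Z-u)_+\big)^2.$$
Averaging over $u\in[R-2,R-1]$ yields
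$$\int_R^\infty(E_\omega')^2\lesssim\int_{R-2}^{R-1}E_\omega^2+e^{-R^2/2}.$$
The left tail is the right tail for $-\omega$. Now (6) gives (7).

It remains to bound $\eta=\|\nu\|_{H^{-s}}$ from below. First, split $[0,1]^d$ into $(2K)^d$ equal open cubes. At least half contain no atom of $\mu_Q^{\otimes d}$. A sum of bumps of height one on these cubes has $\nu$-integral $\le-c$ and $H^s$ norm $\lesssim K^s$. This standard argument gives $\eta\gtrsim K^{-s}$.

Second, fix a bump $\chi\ge0$. Testing $\nu$ on $\chi^{\otimes d}$ gives $|\mu_Q(\chi)^d-\mu(\chi)^d|\lesssim\eta$, and so $|\mu_Q(\chi)-\mu(\chi)|\lesssim\eta$. Moreover,
$$\mu(\chi)^{d-1}e(f)=\nu(f\otimes\chi^{\otimes(d-1)})-\mu_Q(f)\big(\mu_Q(\chi)^{d-1}-\mu(\chi)^{d-1}\big).$$
Therefore
$$|e(f)|\lesssim\eta\,\|f\|_{H^{\lceil s\rceil}},\tag{8}$$
and Proposition 2 gives $\eta\gtrapprox K^{-4}$. Insert both bounds in (7). ∎

By (7), (8), and the discussion after Proposition 1, every other positive continuous point density has $D\gtrapprox K^{-4}$ for this network. This includes the cube-root density. For $d\ge5$, the fourth-root design therefore needs asymptotically at most half as many bits per weight for the same MSE.

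## IV. Lossless Weight Quantization

Now let $\sigma$ be a polynomial of degree $n$, and let the input have a density. Then $D=0$ if and only if $Q(W)$ and $W$ have the same first $n$ moments. Sufficiency follows from independence. For necessity, set $x_2=\dots=x_d=0$ in the polynomial identity $\Phi_Q=\Phi$ and compare coefficients of $x_1^j$.

Let $K(n)$ be the least number of points of such a quantizer. With free thresholds, $\lceil(n+1)/2\rceil$ points would suffice [9]. With nearest-point rounding, even finiteness needs proof.

*Proposition 4:* As $n\to\infty$,
$$K(n)\asymp n^{2+\alpha/2}\quad\text{(beta weights)},\qquad K(n)=e^{n/2+o(n)}\quad\text{(Gaussian weights)}.$$

We use the following classical facts, in which $q$ is a polynomial of degree at most $n$.

- **(F1)** If $(1-w^2)^{\alpha/2}|q|\le1$ on $[-1,1]$, then $|q^{(j)}(w)|\lesssim n^j(1-|w|+n^{-2})^{-(\alpha+j)/2}$ there, for $j\le2$. For every $q$, $\int_{-1}^1|q'|\lesssim n^2\int_{-1}^1|q|$. These are the Bernstein, Schur, and Markov inequalities [16, Ch. 8].
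- **(F2)** If $g=e^{-w^2/4}q$, then $\|g'\|_\infty\lesssim\sqrt n\,\|g\|_\infty$. For each $\eta>0$ there is $c>0$ such that $|g(w)|\lesssim e^{-cn}\|g\|_\infty$ for $|w|\ge(2+\eta)\sqrt n$ [17].
- **(F3)** In the variable $\arccos w$, the zeros of a Jacobi polynomial of degree $r$ cut $[0,\pi]$ into pieces of length $O(1/r)$. The zeros of the Hermite polynomial $H_r$ are at least $\pi/\sqrt{2r+1}$ apart, and the largest is $(1+o(1))\sqrt{2r}$. A positive measure sharing $2r$ moments with $\mu$ has mass between any two consecutive zeros of the $r$th orthogonal polynomial of $\mu$ [18].

*Proof of the upper bounds:* Start with the fourth-root quantizer. Insert one point in each positive gap, at relative position $\theta_k\in[0,\frac12]$, and reflect about zero. The result has at most $4N+1$ points and preserves odd moments. The factor $u_k=\theta_k^3+(1-\theta_k)^3$ in (4) ranges over $[\frac14,1]$ and determines $\theta_k$ continuously.

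Let $\mathcal P$ be the space of even polynomials $f$ of degree at most $n$ with $f(0)=0$, normed by $\|f\|=\sup|g|$. For $f\in\mathcal P$, put $\Delta_k=g(b_k)-g(b_{k-1})$. Define the quantizer $Q_f$ by
$$u_k=\tfrac58+\tfrac38\operatorname{clip}(10N\Delta_k),$$
where clip truncates to $[-1,1]$.

It suffices to show that $Q_f$ has $e(f)>0$ whenever $\|f\|=1$. To see this, fix an inner product on $\mathcal P$, and let $v(f)\in\mathcal P$ represent the error functional of $Q_f$. The map $v$ is continuous. If it had no zero in the unit ball, Brouwer's theorem would give a fixed point of $f\mapsto-v(f)/\|v(f)\|$. That point would have $\|f\|=1$ and $\langle v(f),f\rangle<0$. So $v$ has a zero, and the corresponding quantizer is lossless.

Let $\|f\|=1$, and define
$$\mathcal J=\int_0^L|g'|,\qquad\mathcal E=\int_0^L\delta p^{-1/4}\big(|g''|+\ell|g'|+\ell^2|g|\big),$$
$$\mathcal B=\Big|\tfrac58g(L)-\frac{12}{\delta^2}\int_L^Tf'(1-F)\Big|.$$
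We have $\sum\Delta_k=g(L)$ and $\sum|\Delta_k|\ge\mathcal J-O(\mathcal E)$. Summing (4) gives
$$6\delta^{-2}e(f)\ge\tfrac38\big(\mathcal J-\tfrac1{10}\big)-O(\mathcal E)-\mathcal B.\tag{9}$$
Note that $\mathcal J\ge\max_{[0,L]}|g|$. Unless $\alpha=0$, we also have
$$\int_L^T\frac{1-F}{\sqrt p}\lesssim\frac{\sqrt{p(L)}}{\ell(L)^2}\asymp\delta^2,$$
so $\mathcal B\lesssim\sup_{[L,T)}|g|$. We now choose $N$ to make (9) positive, with $\varepsilon$ a small constant.

*Case $\alpha=0$.* Take $\delta\asymp\varepsilon n^{-2}$. By (F1), $g$ varies by $O(\varepsilon)$ on $[L,1]$, so $\mathcal J\ge1-O(\varepsilon)$. Also $12\delta^{-2}\int_L^1(1-F)/\sqrt p=6\kappa^2=\frac58$, so $\mathcal B=O(\varepsilon)$. The $L^1$ inequality in (F1), applied to $g'$, gives $\mathcal E\lesssim\varepsilon\mathcal J$.

*Case $\alpha>0$.* Take $\delta\asymp(\varepsilon n^{-2})^{1+\alpha/4}$, so that $1-L\asymp\varepsilon n^{-2}$. By (F1), $|g|\lesssim\varepsilon^{\alpha/2}$ on $[L,1]$. Hence $\mathcal J\ge1$ and $\mathcal B\lesssim\varepsilon^{\alpha/2}$.

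With $y=1-w$, (F1) bounds the bracket in $\mathcal E$ by $Cn^2/y$ for $y\ge n^{-2}$, and by $Cn^\alpha y^{\alpha/2-2}$ for $y\le n^{-2}$. Thus
$$\mathcal E\lesssim\delta n^{2+\alpha/2}\Big(1+\int_{c\varepsilon}^1t^{\alpha/4-2}dt\Big)\lesssim\varepsilon^{\alpha/4}.$$

*Gaussian case.* Fix $\eta>0$ and take $N=\lceil e^{(2+2\eta)^2n/8}\rceil$, so that $L=(2+2\eta+o(1))\sqrt n$. The factor $\delta p^{-1/4}$ is bounded on $[0,L]$ and exponentially small on $[0,(2+\eta)\sqrt n]$. By (F2), $g$, $g'$, and $g''$ are $O(n)$ everywhere and exponentially small beyond $(2+\eta)\sqrt n$. Hence $\mathcal J\ge1$ and $\mathcal E,\mathcal B\to0$. As $\eta$ is arbitrary, $K(n)\le e^{n/2+o(n)}$. ∎

*Proof of the lower bounds:* Let $Q$ preserve $n$ moments. Since $\mu$ is determined by its moments, $Q$ has a point in any fixed open subinterval of $(-T,T)$ once $n$ is large. We construct a polynomial to which Lemma 1 applies.

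Let $\rho=e^{-w^2/4}$ in the Gaussian case, and $\rho=(1-w^2)^{\alpha/2-1}$ for $\alpha>0$. The map $q\mapsto(\sqrt p\,q)'/\rho$ sends polynomials of degree less than $j$ injectively to polynomials of degree at most $j$ with zero $\rho$-integral. By counting dimensions, it is onto.

Let $P_r$ be the $r$th orthogonal polynomial for $\rho$, and let $x$ be its largest zero. Put $\psi=P_r/(w^2-x^2)$, scaled so that $\int\psi^2\rho=\int\rho$. Orthogonality gives $\int w^2\psi^2\rho=x^2\int\rho$.

Set $\gamma=1$ in the Gaussian case and $\gamma=1-x^2$ in the beta case. Let $z=\sqrt{x^2-\gamma}$, and define
$$g_0'=\big[1+(z^2-w^2)\psi^2/\gamma\big]\rho,\qquad g_0(0)=0.$$
The right side is even and integrates to zero. Hence $g_0=\sqrt p\,q_0$ for an odd polynomial $q_0$ of degree $2r-3$. Clearly $g_0'\ge\rho$ on $[-z,z]$. Let $a_-$ and $a_+$ be the extreme points of $Q$ in $[-z,z]$.

*Beta weights.* Take $r=\lfloor n/2\rfloor$ and $f'=q_0$. From $|z^2-w^2|\le1-w^2+2\gamma$ we get $|g_0|\le4\int\rho$. For $\alpha=0$, take instead $f'=w$ and $z=1-n^{-2}$.

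By (F3), $1-z$ and $1-|a_\pm|$ are $O(n^{-2})$. So the weights outside $[a_-,a_+]$ have probability $O(n^{-2-2\alpha})$, and rounding moves each of them by $O(n^{-2})$. By (F1), $|f'|\lesssim n^\alpha$ on $[-1,1]$. Chebyshev's growth bound extends this to distance $O(n^{-2})$ outside that interval. Lemma 1 now gives
$$0=e(f)\ge cK^{-2}-Cn^{-4-\alpha},$$
so $K\gtrsim n^{2+\alpha/2}$.

*Gaussian weights.* Here $a_\pm$ might lie far from $\pm z$, and the polynomial must be modified. Put
$$k=\lceil n^{2/3}\rceil,\qquad r=\lfloor n/2\rfloor-k-2,\qquad\beta=n^{2/5}.$$
Since $P_r(w)\propto H_r(w/2)$, (F3) shows that $z=(2+o(1))\sqrt n$. As $x-z=1/(x+z)$, it also shows that $z$ exceeds every zero of $\psi$. Thus $g_0'$ changes sign exactly once on $(0,\infty)$. Since $g_0$ vanishes at $0$ and at infinity, $g_0\ge0$ there. Also $g_0\gtrsim1$ on $[1,z]$, and $|g_0|\le(1+2x^2)\int\rho\lesssim n$.

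We may assume $a_+\ge1$ and $a_-\le-1$. Call a side *short* if $|a_\pm|<z-3\beta$. Let $\Pi$ be the product of $(w-a_\pm)(w-a_\pm\mp\beta)$ over the short sides, with the empty product equal to one. Let $S$ be the Chebyshev polynomial of degree $k$ for $[a_-,a_+]$, with maximum one on that interval. Define
$$G(w)=1+\int_0^wt\,S(t)^2\,\Pi(t)\,dt,\qquad f'=q_0G.$$
Then $\deg f\le2r+2k+4\le n$.

On $[a_-,a_+]$ we have $1\le G\le n^C$, and both $G'$ and $g_0$ have the sign of $w$. So $g=g_0G$ satisfies $g'\ge\rho$ there, and Lemma 1 gives
$$e_{[a_-,a_+]}(f)\gtrsim K^{-2}.\tag{10}$$

We treat the right tail; the left is symmetric. With $a=a_+$,
$$e_{[a,\infty)}(f)=\int_a^\infty\big(f(Q(w))-f(a)\big)p\,dw-\int_a^\infty f'(1-F)\,dw.\tag{11}$$
The bound $|G(w)|\le(Cn+C|w|)^{2k+6}$ implies
$$\int_b^\infty|f'|(1-F)\le e^{O(k\log n)-b^2/4}\qquad(0\le b\le z).\tag{12}$$

If the right side is not short, then $f'\ge0$ on $(0,\infty)$, so the first integral in (11) is nonnegative. By (12), the expression (11) is at least $-e^{-n+o(n)}$.

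If the right side is short, we claim that (11) is nonnegative. On $(a,\infty)$, $G'$ equals $w-a-\beta$ times a positive increasing function. Hence $G\ge G(a)\ge1$ on $[a+2\beta,\infty)$. Since $a+2\beta<z-\beta$,
$$f(z)-f(a)\ge ce^{(z-1)^2/4}-e^{O(k\log n)+(z-\beta)^2/4}>0,$$
and $f$ is nondecreasing beyond $z$. For $w>a$, the value $Q(w)$ either equals $a$ or exceeds $z$. So the first integral in (11) is nonnegative.

Consider the second integral. On $[a,a+\beta]$ we have $G\le G(a)\le n^C$. Together with (12) for $b=a+\beta$, and $\beta^2\gg k\log n$, this bounds the integral of the positive part of $f'(1-F)$ by $n^Ce^{-a^2/4}$.

For the negative part, let $\tau=n^{-1/2}$. Since $a_+-a_-\lesssim\sqrt n$, we have $S(a+\tau)\ge\cosh(ck/\sqrt n)$. Integrating $G'$ over $[a+\tau,a+2\tau]$ shows that $G\le-e^{cn^{1/6}}$ on $[a+2\tau,a+3\tau]$. On this last interval, $q_0(1-F)\gtrsim n^{-1/2}e^{-a^2/4}$. The negative part therefore dominates, which proves the claim.

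Combining both tails with (10),
$$0=e(f)\ge cK^{-2}-e^{-n+o(n)},$$
so $K\ge e^{n/2-o(n)}$. ∎

*Example 1:* The simulations in [1] use beta$(2,2)$ weights, for which $\alpha=1$ and $K(n)\asymp n^{5/2}$. Take these weights with $\sigma=\tanh$ and bounded inputs. The functions $w\mapsto\tanh(t+x_jw)$ are uniformly bounded and analytic in a fixed strip. So they lie within $Ce^{-cn}$ of polynomials of degree $n$ on $[-1,1]$, which contains the codebook constructed above. Quantizing one weight at a time gives
$$D\lesssim\exp(-cK^{2/5}).$$

## V. Conclusion

In a wide layer, a shared codebook can be designed to make rounding errors cancel, and the fourth root of the weight density governs this cancellation. For Gaussian weights it attains the optimal ReLU exponent $\min(d+3,8)$. After local adjustment, it also gives lossless quantizers for polynomial activations, of optimal order for beta weights and optimal exponential rate for Gaussian weights.

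These results concern independent weights and infinite width. At width $M$, sampling adds a variance term to the expected MSE. For the fourth-root quantizer and a Lipschitz activation this term is $O(M^{-1}K^{-2})$, so the rate $K^{-8}$ is guaranteed only when $M\gtrsim K^6$. We make no claim for trained layers whose weights are dependent within a neuron.
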